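\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\MF}{{\mathcal M}_F}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A Short Proof of a Fluid Limit for Processor-Sharing Queues Weighted by Remaining Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Lu's measure-valued fluid limit for a critically loaded queue in which jobs are served in proportion to a bounded, increasing, differentiable function of their remaining service that vanishes at zero. We assume that the arrivals obey a law of large numbers and that the limiting initial workload is nonzero; neither condition can be dropped. After a change of time, existence, uniqueness and convergence all reduce to one scalar integral equation, and no tightness argument is needed.
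\end{abstract}

\section{The Queueing Processes and Their Scaling}
\label{sec:model}

A server of unit capacity works on all the jobs present at once. If their remaining service amounts are $R_1,\dots,R_N$, then $R_j$ decreases at rate $w(R_j)/\sum_k w(R_k)$, and job $j$ leaves when $R_j$ reaches zero. As in Lu \cite{Lu}, the weight $w$ is bounded and differentiable on $\R_+=[0,\infty)$, with $w(0)=0$ and $w'>0$.

Let $\MF$ be the space of finite nonnegative Borel measures on $\R_+$ with the weak topology, and let $D=D(\R_+,\MF)$ be the Skorokhod space. We write $\ip g\xi=\int g\,d\xi$ and $\chi(x)=x$. The space $C_b$ consists of the bounded continuous functions on $\R_+$, with supremum norm $\|\cdot\|$, and $C_b^1=\{f: f,f'\in C_b\}$.

Consider a sequence of such queues, indexed by $r=1,2,\dots$. System $r$ starts with finitely many jobs and receives $E^r(t)<\infty$ arrivals during $(0,t]$. The sizes $v^r_1,v^r_2,\dots$ of the arriving jobs are i.i.d.\ with law $\nu^r$. All jobs have positive size.\footnote{A job of size zero has no weight and affects no other job. If such jobs are allowed and are kept as atoms at the origin, the proof is unchanged.} The state $\mu^r(t)$ has a unit atom at the remaining amount of each job present, and
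\[
\bar\mu^r(t)=\frac1r\mu^r(rt),\qquad \bar E^r(t)=\frac1r E^r(rt).
\]
The heavy traffic condition is that, as $r\to\infty$,
\begin{itemize}
\item[(H1)] $\nu^r\to\nu$ weakly, and $\al\ip\chi\nu=1$, where $\al>0$;
\item[(H2)] $\bar E^r(t)\to\al t$ in probability for each $t\ge0$;
\item[(H3)] $\bar\mu^r(0)\Rightarrow\Theta$ in $\MF$, where $\Theta$ may be random and $\Theta((0,\infty))>0$ a.s.
\end{itemize}
Unlike \cite{Lu}, we do not require renewal arrivals or convergence of the initial workloads. The positivity in (H3) is used in \cite[Section 4, (IV)]{Lu}, and without it the limit equation has a zero denominator. Condition (H2) is the law of large numbers for the arrivals, which is also used there. The tail condition printed in \cite{Lu} needs a small correction to imply (H2), and the theorem is false without a correction. Remarks \ref{rem:initial} and \ref{rem:arrivals} justify these statements.

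In Section \ref{sec:derivation} we derive an exact integral equation for the queue and state the theorem. In Section \ref{sec:existence} we solve this equation for the fluid input, where it is linear. In Section \ref{sec:convergence} we compare the two equations by Gronwall's inequality.

The only earlier argument for this theorem that we know is that of \cite{Lu}. It runs a Picard iteration on paths of signed measures, checks Jakubowski's tightness criterion with estimates from Gromoll, Puha and Williams \cite{GPW}, and then identifies the limit points. We use none of these steps and no lemma from either paper. Our ingredients do have precedents. Random time changes are classical for processor sharing, and Grishechkin \cite{Gri} related a generalization of that discipline to branching processes in this way. Fluid limits for ordinary processor sharing are due to Chen, Kella and Weiss \cite{CKW} and to \cite{GPW}. From \cite{GPW} we take two ideas about the fluid model: the inverse of the cumulative service solves a renewal equation, and test functions can be moved along characteristics (see also \cite[Remark 2.1]{Loe}). Proving a law of large numbers by a time change and Gronwall's inequality follows Kurtz \cite[Chapter 11]{EK}. The simplification here is that the weighted queue satisfies the time-changed equation exactly, before any limit is taken, and in a form that involves only its cumulative input.

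\section{A Pathwise Derivation of the Fluid Limit}
\label{sec:derivation}

Since $w$ is bounded, positive on $(0,\infty)$, and $O(x)$ at the origin, the function $H(x)=\int_1^x dy/w(y)$ is a $C^1$ diffeomorphism of $(0,\infty)$ onto $\R$. For $s\ge0$ put
\[
\phi_s(x)=H^{-1}(H(x)-s)\quad(x>0),\qquad \phi_s(0)=0.
\]
Then $0\le\phi_s(x)\le x$, and $\phi$ is jointly continuous. For $x>0$, the value $\phi_s(x)$ is positive, tends to zero as $s\to\infty$, and satisfies
\begin{equation}
\label{eq:flow}
-\partial_s\phi_s(x)=w(\phi_s(x))=w(x)\,\partial_x\phi_s(x).
\end{equation}

All jobs move along this flow at a common speed. Indeed, suppose that $\ip w{\bar\mu^r(0)}>0$, let $r\tau^r\in(0,\infty]$ be the first departure time, and set
\[
S^r(t)=\int_0^t\frac{db}{\ip w{\bar\mu^r(b)}},\qquad t<\tau^r.
\]
The integral is finite because the initial jobs are still present at time $rt$. Let job $j$ have size $x_j$ and arrival time $ra_j$, with $a_j=0$ for the initial jobs. Between arrivals, the service rule reads $\frac{d}{dt}H(R_j(rt))=-1/\ip w{\bar\mu^r(t)}$. Hence
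\begin{equation}
\label{eq:job}
R_j(rt)=\phi_{S^r(t)-S^r(a_j)}(x_j),\qquad a_j\le t<\tau^r.
\end{equation}
In particular, if $\tau^r<\infty$, then $S^r(t)\to\infty$ as $t\uparrow\tau^r$, and all the jobs present leave together. The next definition describes both this queue and its limit.

\begin{defn}
An \emph{input} is a measure $\Lambda(da,dx)$ on $\R_+^2$ such that $I(t)=\Lambda([0,t]\times\cdot)$ is finite for every $t$. A \emph{clock} is a continuous, strictly increasing function $S$ on an interval $[0,\tau)$, with $S(0)=0$; its inverse is denoted by $T$. Together they generate the path $\mu$ given by
\[
\ip g{\mu(t)}=\int_{\{a\le t\}}g\big(\phi_{S(t)-S(a)}(x)\big)\,\Lambda(da,dx),\qquad t<\tau.
\]
The clock is \emph{natural} if $\ip w{\mu(t)}\,dS(t)=dt$ on $[0,\tau)$.
\end{defn}

By \eqref{eq:job}, the input $\Lambda^r=\frac1r\sum_j\delta_{(a_j,x_j)}$ and the clock $S^r$ generate $\bar\mu^r$ on $[0,\tau^r)$, and $S^r$ is natural. The cumulative input is
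\[
I^r(t)=\bar\mu^r(0)+A^r(t),\qquad A^r(t)=\frac1r\sum_{i\le E^r(rt)}\delta_{v_i^r}.
\]

\begin{lemma}
\label{lem:identity}
Given an input and a clock, define, for $g\in C_b$ and $s$ in the range of $S$,
\[
J_g(s)=\int_0^s\ip{g\circ\phi_u}{I(T(s-u))}\,du.
\]
Then, for $t<\tau$, $g\in C_b$ and $f\in C_b^1$,
\begin{align}
\int_0^t\ip g{\mu(b)}\,dS(b)&=J_g(S(t)),\label{eq:fubini}\\
\ip f{\mu(t)}&=\ip f{I(t)}-J_{f'w}(S(t)).\label{eq:state}
\end{align}
In particular, the clock is natural if and only if $T=J_w$.
\end{lemma}

\begin{proof}
We evaluate
\[
\int_{\{a\le t\}}\int_0^{S(t)-S(a)}g(\phi_u(x))\,du\;\Lambda(da,dx)
\]
in three ways. Substituting $u=S(b)-S(a)$ and then exchanging the integrals gives the left side of \eqref{eq:fubini}. Exchanging them without substituting gives the right side, because $u\le S(t)-S(a)$ means $a\le T(S(t)-u)$. Finally, when $g=f'w$, the inner integral equals $f(x)-f(\phi_{S(t)-S(a)}(x))$ by \eqref{eq:flow}, which gives \eqref{eq:state}. The last assertion is \eqref{eq:fubini} with $g=w$.
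\end{proof}

Replacing $I^r(t)$ by its limit $\Theta+\al t\nu$ leads to the following result, which is \cite[Theorem 2.1]{Lu}.

\begin{thm}
\label{thm:fluid}
Let $w$ be as in Section \ref{sec:model}, and assume {\rm(H1)--(H3)}.
\begin{itemize}
\item[\rm(i)] For each value of $\Theta$ with $\Theta((0,\infty))>0$, there is a continuous path $\bar\mu:\R_+\to\MF$ with $\bar\mu(0)=\Theta$ such that, for all $t\ge0$ and $f\in C_b^1$, we have $\ip w{\bar\mu(t)}>0$ and
\begin{equation}
\label{eq:fluid}
\frac{d}{dt}\ip f{\bar\mu(t)}=-\frac{\ip{f'w}{\bar\mu(t)}}{\ip w{\bar\mu(t)}}+\al\ip f\nu.
\end{equation}
\item[\rm(ii)] Let $\eta$ be a path with the same properties, except that \eqref{eq:fluid} is required only for $f$ in ${\mathbb C}=\{f\in C_b^1:f(0)=f'(0)=0\}$. Then $\eta(t)$ and $\bar\mu(t)$ agree on $(0,\infty)$ for every $t$.
\item[\rm(iii)] $\bar\mu^r\Rightarrow\bar\mu$ in $D$.
\end{itemize}
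\end{thm}

The class ${\mathbb C}$ is the one used in \cite{Lu}. It cannot detect mass at the origin, so (ii) is the most that it can determine. Adding the test function $f=1$ fixes the total mass, so the path in (i) is unique.

\section{Existence and Uniqueness of the Fluid Limit}
\label{sec:existence}

Fix $\Theta$ with $\Theta((0,\infty))>0$. From now on $\Lambda=\delta_0\otimes\Theta+\al\,da\otimes\nu$, so that $I(t)=\Theta+\al t\nu$. The equation $T=J_w$ becomes the renewal equation
\begin{equation}
\label{eq:renewal}
T(s)=h(s)+\int_0^sk(u)\,T(s-u)\,du,
\end{equation}
where $h(s)=\int_0^s\ip{w\circ\phi_u}\Theta\,du$ and $k(u)=\al\ip{w\circ\phi_u}\nu$. The function $h$ is continuous and strictly increasing, $h(0)=0$, and $0\le k\le c:=\al\|w\|$.

\begin{lemma}
\label{lem:renewal}
Equation \eqref{eq:renewal} has exactly one continuous solution on each interval $[0,\sigma)$, $0<\sigma\le\infty$. The solution $T$ on $\R_+$ is an increasing homeomorphism of $\R_+$.
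\end{lemma}

\begin{proof}
Uniqueness follows from Gronwall's inequality. The $n$th term of the convolution series $T=\sum_{n\ge0}k^{*n}*h$ is at most $h(s)(cs)^n/n!$, so the series converges locally uniformly to a solution. Each term is continuous, nondecreasing and zero at the origin, and the first is strictly increasing. By \eqref{eq:flow}, $\int_0^\infty k(u)\,du=\al\ip\chi\nu=1$. Monotone convergence in \eqref{eq:renewal} therefore gives $T(\infty)=h(\infty)+T(\infty)$, which forces $T(\infty)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fluid}(i)]
Let $S=T^{-1}$, and let $\bar\mu$ be the path generated by $\Lambda$ and $S$:
\begin{equation}
\label{eq:explicit}
\ip g{\bar\mu(t)}=\ip{g\circ\phi_{S(t)}}\Theta+\al\int_0^t\ip{g\circ\phi_{S(t)-S(a)}}\nu\,da.
\end{equation}
This path starts at $\Theta$ and is continuous by bounded convergence. Also $\ip w{\bar\mu(t)}\ge\ip{w\circ\phi_{S(t)}}\Theta>0$. The clock is natural by Lemma \ref{lem:identity}, so \eqref{eq:fubini} and \eqref{eq:state} give
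\[
\ip f{\bar\mu(t)}=\ip f\Theta+\al t\ip f\nu-\int_0^t\frac{\ip{f'w}{\bar\mu(b)}}{\ip w{\bar\mu(b)}}\,db.
\]
The integrand is continuous, and differentiation gives \eqref{eq:fluid}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fluid}(ii)]
Consider the $C^1$ clock $\tilde S(t)=\int_0^tdb/\ip w{\eta(b)}$. Let $f$ be $C^1$ with compact support in $(0,\infty)$. Then $f\circ\phi_s\in{\mathbb C}$. By \eqref{eq:flow} and \eqref{eq:fluid}, the function $\Psi(a,s)=\ip{f\circ\phi_s}{\eta(a)}$ satisfies
\[
\partial_s\Psi=-\ip{(f'w)\circ\phi_s}{\eta(a)},\qquad
\partial_a\Psi=\tilde S'(a)\,\partial_s\Psi+\al\ip{f\circ\phi_s}\nu.
\]
Both derivatives are jointly continuous, since $\eta$ is continuous, $f'w$ is uniformly continuous, and $|\phi_s-\phi_{s'}|\le\|w\|\,|s-s'|$. By the chain rule,
\[
\frac{d}{da}\Psi\big(a,\tilde S(t)-\tilde S(a)\big)=\al\ip{f\circ\phi_{\tilde S(t)-\tilde S(a)}}\nu.
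\]
Integrating over $[0,t]$ gives \eqref{eq:explicit} with $f,\eta,\tilde S$ in place of $g,\bar\mu,S$. Thus $\eta$ agrees on $(0,\infty)$ with the path generated by $\Lambda$ and $\tilde S$. Since $w(0)=0$, the clock $\tilde S$ is natural, so its inverse solves \eqref{eq:renewal}. Lemma \ref{lem:renewal} now gives $\tilde S=S$.
\end{proof}

\section{Convergence of the Scaled Processes}
\label{sec:convergence}

When $\xi$ is continuous, $\xi^r\to\xi$ in $D$ if and only if $\xi^r(t_r)\to\xi(t)$ whenever $t_r\to t$. Equivalently, $\ip g{\xi^r}\to\ip g\xi$ locally uniformly for every $g\in C_b$. It suffices to check this for a countable family in $C_b^1$, namely the constant $1$ and a uniformly dense set of compactly supported $C^1$ functions. Part (iii) of the theorem rests on two lemmas, the first of which is deterministic.

\begin{lemma}
\label{lem:stability}
Fix $\Theta$ with $\Theta((0,\infty))>0$ and one sample path of each system. If $I^r\to I$ in $D$, then $\bar\mu^r\to\bar\mu$ in $D$.
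\end{lemma}

\begin{lemma}
\label{lem:input}
Under {\rm(H1)--(H3)}, $I^r\Rightarrow I$ in $D$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stability}]
Fix $K>0$ and put $L=S(K+1)$. For $g\in C_b$ let
\[
e_r(g)=\sup_{t\le K}|\ip g{I^r(t)-I(t)}|,\qquad
\eps_r(g)=\int_0^Le_r(g\circ\phi_u)\,du.
\]
By hypothesis $e_r(g)\to0$ for every $g\in C_b$. Since $e_r(g\circ\phi_u)\le\|g\|\ip1{I^r(K)+I(K)}$, bounded convergence gives $\eps_r(g)\to0$ as well. Take $r$ so large that $\ip w{\bar\mu^r(0)}>0$ and
\[
\delta_r:=e^{cL}\eps_r(w)<1.
\]
Let $T^r$ and $J^r_g$ be the objects associated with $\Lambda^r$ and $S^r$.

Suppose that $t\le K$, $t<\tau^r$ and $S^r(t)\le L$. Adding and subtracting $I(T^r(s-u))$ in the definition of $J^r_g$ gives
\begin{equation}
\label{eq:compare}
|J^r_g(s)-J_g(s)|\le\eps_r(g)+\al\|g\|\int_0^s|T^r(u)-T(u)|\,du,\qquad s\le S^r(t).
\end{equation}
Both clocks are natural, so for $g=w$ the left side is $|T^r(s)-T(s)|$. By Gronwall's inequality,
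\begin{equation}
\label{eq:clocks}
|T^r(s)-T(s)|\le\delta_r,\qquad s\le S^r(t).
\end{equation}
In particular, $t^*=T(S^r(t))$ satisfies $|t^*-t|\le\delta_r<1$, whence $S^r(t)=S(t^*)<L$. The continuous function $S^r$ therefore never reaches $L$ on $[0,K]\cap[0,\tau^r)$. It tends to infinity at a finite $\tau^r$, so $\tau^r>K$. Thus \eqref{eq:compare} and \eqref{eq:clocks} hold for every $t\le K$.

Now let $f\in C_b^1$, $g=f'w$ and $t\le K$. By \eqref{eq:fubini} and the bound $|g|\le\|f'\|w$,
\[
|J_g(S^r(t))-J_g(S(t))|=\Big|\int_t^{t^*}\ip g{\bar\mu(b)}\,dS(b)\Big|\le\|f'\|\,\delta_r.
\]
Subtracting the identities \eqref{eq:state} for $\bar\mu^r$ and $\bar\mu$, and using \eqref{eq:compare} and \eqref{eq:clocks}, we obtain
\begin{equation}
\label{eq:bound}
\sup_{t\le K}|\ip f{\bar\mu^r(t)-\bar\mu(t)}|\le e_r(f)+\eps_r(f'w)+(1+cL)\|f'\|\,\delta_r.
\end{equation}
The right side tends to zero.
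\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:input}]
Fix $t\ge0$ and a nonnegative $g\in C_b$, and put $n=\lfloor r\al t\rfloor$. The variable $\frac1r\sum_{i\le n}g(v_i^r)$ has mean tending to $\al t\ip g\nu$ and variance at most $n\|g\|^2/r^2$. It differs from $\ip g{A^r(t)}$ by at most $\|g\|\,|\bar E^r(t)-n/r|$. By (H2), $\ip g{A^r(t)}\to\al t\ip g\nu$ in probability.

Both sides are nondecreasing in $t$ and the limit is continuous, so comparison on a finite grid makes this convergence uniform on compact intervals. By linearity it holds for all $g\in C_b$. Applying it to the countable family above, we find that $A^r$ converges in probability in $D$ to the deterministic path $t\mapsto\al t\nu$. The lemma follows from (H3) and Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fluid}(iii)]
The path $\bar\mu$ is a measurable function of $\Theta=I(0)$ by construction. Likewise $\bar\mu^r$ is a measurable function of $I^r$: until the next arrival or departure, remaining amounts $y_j$ evolve into $\phi_s(y_j)$, where $s$ is determined by equating $\sum_j(y_j-\phi_s(y_j))$ with the elapsed time.

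By Skorokhod's representation theorem \cite[Chapter 3]{EK}, a sequence that converges in distribution in a Polish space can be realized so as to converge almost surely. In view of Lemma \ref{lem:input}, we may thus assume that $I^r\to I$ almost surely. Lemma \ref{lem:stability} then gives $\bar\mu^r\to\bar\mu$ almost surely.
\end{proof}

The proof is complete. The two remarks below only compare our hypotheses with those of \cite{Lu}.

\begin{rem}
\label{rem:initial}
Choose $f_n\in{\mathbb C}$ with $0\le f_n'\uparrow{\bf 1}_{(0,\infty)}$. Monotone convergence in the integrated form of \eqref{eq:fluid} shows that any solution $\eta$ has constant workload:
\[
\ip\chi{\eta(t)}=\ip\chi\Theta-t+\al t\ip\chi\nu=\ip\chi\Theta.
\]
If $\Theta((0,\infty))=0$, the denominator in \eqref{eq:fluid} would therefore vanish for every $t$. The positivity in (H3) is thus needed for the theorem to have a meaning.
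\end{rem}

\begin{rem}
\label{rem:arrivals}
In \cite{Lu}, $E^r$ is a delayed renewal process with inter-arrival times $u_i^r$, rate $\al^r\to\al$, and ${\mathbb E}u_1^r/r\to0$. For such arrivals, (H2) holds provided that
\begin{equation}
\label{eq:tail}
{\mathbb E}[u_2^r;\,u_2^r>\eps r]\to0\quad\text{for every }\eps>0.
\end{equation}
Indeed, for $\theta>0$, truncation at $\eps r$ gives
\[
{\mathbb E}\Big|\frac1r\sum_{i=2}^{\lfloor\theta r\rfloor}\Big(u_i^r-\frac1{\al^r}\Big)\Big|
\le\sqrt{\theta\eps/\al^r}+2\theta\,{\mathbb E}[u_2^r;\,u_2^r>\eps r].
\]
So the time of arrival number $\lfloor\theta r\rfloor$, divided by $r$, tends to $\theta/\al$ in probability, and (H2) follows by inversion.

Section 4 of \cite{Lu} states \eqref{eq:tail} only for $\eps=1$, which is not enough. Let every job have size $1$, and start with $r$ jobs. Let each $u_i^r$ equal $r/2$ with probability $1/r$, and $1/2$ otherwise. The printed conditions hold with $\al=1$ and $\Theta=\nu=\delta_1$. With probability tending to $e^{-2}$, the first $2r$ inter-arrival times all equal $1/2$, and then $\ip\chi{\bar\mu^r(1)}=2$. But the scaled states are supported in $[0,1]$ and every fluid solution has workload $1$, so convergence fails.

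In fact, no weaker condition can replace (H2). The mass of $\bar\mu(t)$ is $\ip1\Theta+\al t$. If (iii) holds, then with probability tending to one the queue does not empty by time $rt$, and so no job leaves. On that event $\bar E^r(t)=\ip1{\bar\mu^r(t)}-\ip1{\bar\mu^r(0)}$, and this difference tends to $\al t$ in probability.
\end{rem}

\section{Conclusions}
\label{sec:conclusions}

The weighted queue and its fluid limit satisfy the same scalar equation, $T=J_w$, with different inputs. The equation is linear for the fluid input, so a convolution series solves it and Gronwall's inequality gives both uniqueness and convergence. The proof also provides the formula \eqref{eq:explicit}, which reduces the computation of the limit to one renewal equation, and the pathwise estimate \eqref{eq:bound}, which bounds the error in the state by the error in the input.

\begin{thebibliography}{9}

\bibitem{CKW}
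H.~Chen, O.~Kella, and G.~Weiss.
Fluid approximations for a processor-sharing queue.
{\em Queueing Systems}, 27:99--125, 1997.

\bibitem{EK}
S.~N. Ethier and T.~G. Kurtz.
{\em Markov Processes: Characterization and Convergence}.
Wiley, 1986.

\bibitem{Gri}
S.~Grishechkin.
On a relationship between processor-sharing queues and Crump--Mode--Jagers branching processes.
{\em Adv. Appl. Probab.}, 24:653--698, 1992.

\bibitem{GPW}
H.~C. Gromoll, A.~L. Puha, and R.~J. Williams.
The fluid limit of a heavily loaded processor sharing queue.
{\em Ann. Appl. Probab.}, 12(3):797--859, 2002.

\bibitem{Loe}
E.~Loeser.
Fluid and diffusion approximation of a multiclass proportional processor sharing queue with reneging and general distributions.
arXiv:2609.06616, 2026.

\bibitem{Lu}
Y.~Lu.
A fluid limit for processor-sharing queues weighted by functions of remaining amounts of service.
arXiv:1911.11332, 2019.

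\end{thebibliography}

\end{document}
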